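\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{topsep=.3em,itemsep=.1em}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\IPL}{\mathbf{IPL}}
\newcommand{\IK}{\mathbf{IK}}
\newcommand{\IW}{\mathbf{IW}}
\newcommand{\GK}{\mathbf{GK}}
\newcommand{\GW}{\mathbf{GW}}
\newcommand{\BD}{\mathbf{BD}}
\newcommand{\KC}{\mathbf{KC}}
\newcommand{\LC}{\mathbf{LC}}
\newcommand{\FK}{\mathbf{FK}}
\newcommand{\CT}{\mathbf{CT}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\Finc}{\mathrm{Fin}^{\mathrm c}}
\newcommand{\Wit}{\mathrm{Wit}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Diam}{\lozenge}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\sC}{\mathsf{C}}
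\newcommand{\sF}{\mathsf{F}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\RL}{\mathrel{R_\Lambda}}
\newcommand{\AxW}{(W_\Box)}
\newcommand{\eps}{\varepsilon}

\title{An Intuitionistic Modal Logic of Witnessed and Finite Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Kripke models for $\Box$ and $\Diam$ whose valuation and
accessibility relation take values in an arbitrary Heyting algebra, with no
frame conditions. We prove that the witnessed models and the finite models
have the same logic $\IW$, obtained from the intuitionistic modal logic $\IK$
by adding a single axiom. It is also the logic of the finite first-order Kripke
models of $\IK$, and it is EXPSPACE-complete. We then find all consistent
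intermediate logics $L$ such that $\IW+L$ is complete for the finite models
over $L$-algebras: there are three infinite series and two further logics. We
solve the same problem for witnessed models. G\"odel logic is on both lists,
and we obtain a birelational semantics for the witnessed G\"odel modal logic
$\GW$.
\end{abstract}

\section{Introduction}

Fischer Servi's logic $\IK$~\cite{FS} results from reading $\Box$ and $\Diam$
as bounded quantifiers of intuitionistic predicate logic. Adding linearity to
it gives the G\"odel modal logic $\GK$ of Kripke models with values in
$[0,1]$~\cite{CR}. Neither logic has the finite model property for its intended
semantics: the formula $\Box\neg\neg p\to\neg\neg\Box p$ holds in all finite
models, but is not a theorem (see~\cite[Ch.~8]{Simpson} and~\cite{FFGR}). The
usual remedy for $\IK$ is to pass to birelational frames, for which the finite
model property holds~\cite{Grefe,Simpson}. This leaves open what the logic of
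the finite intended models is.

For G\"odel logic, Ferrari, Fiorentini, Giardini and Rodriguez~\cite{FFGR}
approach the question through \emph{witnessed} models, in which each infimum
and supremum used to evaluate a modality is attained at some world. Extending
the treatment of the crisp case in~\cite{FFR}, they show that the logic $\GW$
of these models has the finite model property and is PSPACE-complete. They
propose to locate $\GW$ among the intuitionistic modal logics by means of a
birelational semantics, and they suggest a connection with Skolemization and
interpolation in intermediate logics~\cite{BI}. Their calculus depends on the
linear order of the truth values. Without that order a finite model need not
even be witnessed, since a finite meet need not be one of its terms.

Several neighbouring problems have been studied. Fitting~\cite{Fitting} and Bou,
Esteva, Godo and Rodr\'iguez~\cite{BEGR} axiomatize modal logics over one fixed
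finite algebra, in general with a constant for each truth value.
Bezhanishvili, Brantley and Ilin~\cite{BBI} prove the finite model property for
the intuitionistic analogue of $\mathbf{S5}$ extended with Casari's formula;
this is the closest precedent for our axiom. Gabelaia, Kurucz, Wolter and
Zakharyaschev~\cite{GKWZ06} prove decidability for expanding products with a
Noetherian component, by methods that do not yield axioms. Chopoghloo,
Fern\'andez-Duque, Joosten and Santiago-Fern\'andez~\cite{CFJS} show that the
standard axioms are incomplete for the expanding product of $\mathbf{Grz}$ and
$\mathbf K$, a classical bimodal relative of our setting. Finally,
\cite{FFGR} reports a recent axiomatization for witnessed G\"odel models. We
know that work only through this report, and we claim no priority for axioms in
the G\"odel case.

In this paper we answer the question for arbitrary Heyting algebras, with no
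conditions on the accessibility relation. Let $\IW$ be $\IK$ extended with
\[
\AxW\qquad
\bigl(\Box(\alpha\lor(\alpha\to\beta))\to\Box\beta\bigr)\to\Box\beta .
\]
We prove that $\IW$ is the logic of the witnessed Heyting-valued models, of the
finite Heyting-valued models, of the finite first-order Kripke models of $\IK$,
and of the finite birelational frames that satisfy a strict form of confluence
(Theorem~\ref{thm:main}). It is EXPSPACE-complete (Theorem~\ref{thm:exp}). One
more axiom gives the logic of the finite crisp Heyting-valued models. Adding
linearity to $\IW$ gives $\GW$, together with the birelational semantics sought
in~\cite{FFGR} (Corollary~\ref{cor:gw}).

We then ask how special linearity is. Of the continuum many consistent
intermediate logics $L$, only countably many make $\IW+L$ complete for the
finite models over $L$-algebras (Theorem~\ref{thm:class}). They are the seven
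logics with Craig interpolation~\cite{Maks}, their restrictions to a finite
depth, and one exceptional logic of depth three. For witnessed models, the
non-linear logics with weak excluded middle must be removed from this list.

The proofs use runs, as in the quasimodel method~\cite{GKWZ03}, and an induction
on modal depth, as in coalgebraic logic~\cite{Patt}. The main step is
Lemma~\ref{lem:step}, where $\AxW$ ensures that a refutation needed by an
accessible world can be supplied at a strictly later stage. Stages then only
have to be duplicated side by side, so the construction stays finite.

\section{Basic Definitions}

The language has propositional variables and the connectives
$\land,\lor,\to,\bot,\Box,\Diam$; as usual, $\neg$, $\top$ and
$\leftrightarrow$ are defined. The length of $\varphi$ is $|\varphi|$. An
\emph{atom} is a variable or a formula $\Box\alpha$ or $\Diam\alpha$. The logic
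$\IK$ extends intuitionistic propositional logic $\IPL$ with the axioms
\[
\begin{array}{llll}
(K_\Box)&\Box(\alpha\to\beta)\to(\Box\alpha\to\Box\beta)\quad&
(K_\Diam)&\Diam(\alpha\lor\beta)\to\Diam\alpha\lor\Diam\beta
\qquad (F_\Diam)\ \ \neg\Diam\bot\\[.5ex]
(FS_1)&\Diam(\alpha\to\beta)\to(\Box\alpha\to\Diam\beta)&
(FS_2)&(\Diam\alpha\to\Box\beta)\to\Box(\alpha\to\beta)
\end{array}
\]
and the rules $\alpha/\Box\alpha$ and
$\alpha\to\beta/\Diam\alpha\to\Diam\beta$. A sum such as $\IW+L$ is closed
under these rules, modus ponens and substitution. We also use the crispness
axiom $(Cr)$: $\Box(\alpha\lor\beta)\to\Box\alpha\lor\Diam\beta$. Intermediate
logics are always assumed consistent.

Let $H$ be a Heyting algebra. An \emph{$H$-model} $\langle W,R,e\rangle$
consists of a nonempty set $W$, a map $R:W\times W\to H$, and a map $e$ from
pairs of a world and a formula to $H$. We require that $e$ commute with the
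propositional connectives and that
\[
e(w,\Box\alpha)=\bigwedge_{v\in W}\bigl(R(w,v)\to e(v,\alpha)\bigr),\qquad
e(w,\Diam\alpha)=\bigvee_{v\in W}\bigl(R(w,v)\land e(v,\alpha)\bigr).
\]
The model is \emph{finite} if $W$ is finite, and \emph{crisp} if $R$ takes only
the values $0$ and $1$. It is \emph{witnessed} if each of these meets and joins
equals one of its terms. A formula is valid in the model if its value is always
$1$. For an intermediate logic $L$, let $\Fin(L)$, $\Finc(L)$ and $\Wit(L)$ be
the sets of formulas valid in all finite, all finite crisp, and all witnessed
models over $L$-algebras, respectively.

Given a finite set $W$ and $w\in W$, the \emph{unfolding} of $\varphi$ at $w$ is
the propositional formula obtained by writing out the definition of
$e(w,\varphi)$, with a variable for each $R(u,v)$ and each $e(u,p)$. Thus
$\varphi\in\Fin(L)$ iff all unfoldings of $\varphi$ belong to $L$.

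\begin{lemma}\label{lem:cut}
If $\varphi$ fails in a witnessed $H$-model, then it fails in an $H$-model with
at most $(|\varphi|+1)^{|\varphi|}$ worlds. Hence $\Fin(L)\subseteq\Wit(L)$.
\end{lemma}

\begin{proof}
For each world $u$, choose a witness for each modal subformula of $\varphi$.
Reset $R(u,v)$ to $0$ unless $v$ was chosen for $u$. By induction, the
subformulas of $\varphi$ keep their values. Now keep only the worlds reachable
in at most $|\varphi|$ steps from a world where $\varphi$ fails.
\end{proof}

A \emph{frame} is a finite poset with a least point, its root. The
\emph{cone} of a point $x$ is $\up x=\{y\mid y\geq x\}$. The \emph{depth} of a
frame is the largest number of points in a chain, and the depth of a point is
that of its cone. A \emph{p-morphism} is a map $g$ such that
$g(\up x)=\up g(x)$ for all $x$. If $g:P'\to P$ is a surjective p-morphism, we
call $g$ a \emph{cover} and $P$ an \emph{image} of $P'$.

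Let $\Up(P)$ be the Heyting algebra of upsets of a frame $P$. A
\emph{$P$-model} is a finite $\Up(P)$-model. Writing $x,w\Vdash\varphi$ for
$x\in e(w,\varphi)$, we have
\[
\begin{array}{lcl}
x,w\Vdash\Box\alpha&\text{iff}&y,v\Vdash\alpha\text{ for all $y\geq x$ and all $v$ with }y\in R(w,v),\\[.3ex]
x,w\Vdash\Diam\alpha&\text{iff}&x,v\Vdash\alpha\text{ for some $v$ with }x\in R(w,v).
\end{array}
\]
So a $P$-model is a first-order Kripke model of $\IK$ with a finite poset and
finite domains. Conversely, every such rooted model yields a $P$-model with the
same forcing relation: let $W$ be the union of the domains, and let $R(w,v)$ be
the set of points at which $w$ and $v$ exist and are related. A $P$-model
\emph{pulls back} along a cover $g:P'\to P$, by taking preimages of all values.
In the pulled-back model, $\xi,w\Vdash\varphi$ iff $g(\xi),w\Vdash\varphi$.

Let $\Cl(L)$ be the class of frames that validate $L$. It is closed under cones
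and images. Conversely, any class with these closure properties is the class of
all frames of its logic~\cite{CZ}. We call \emph{tame} the logics of the
classes in Fig.~\ref{fig:tame}. Each of these classes is closed under cones and
images. For the last one, note that a preimage of a point that is neither the
root nor maximal is again neither the root nor maximal.

\begin{figure}[t]
\centering
\begin{tabular}{ll}
\hline
Logic&Frames\\
\hline
$\BD_n$ \ $(1\leq n\leq\omega)$&all frames of depth at most $n$\\
$\KC_n$ \ $(1\leq n\leq\omega)$&frames of depth at most $n$ with a greatest point\\
$\LC_n$ \ $(1\leq n\leq\omega)$&chains with at most $n$ points\\
$\FK$&frames of depth at most $2$ with at most two maximal points\\
$\CT$&frames of depth at most $3$ with at most one point of depth $2$\\
\hline
\end{tabular}
\caption{The tame logics. Here $\BD_\omega=\IPL$, $\KC_\omega=\KC$ is the logic
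of $\neg p\lor\neg\neg p$, and $\LC_\omega=\LC$ is G\"odel--Dummett logic.}
\label{fig:tame}
\end{figure}

We write $\sC_n$ for the chain $c_0<\dots<c_{n-1}$. The fork $\sF_m$ has a root
$r$ and maximal points $a_1,\dots,a_m$. The frame $\sD_m$ is $\sF_m$ with a new
greatest point $t$, and $\sK_{m,l}$ is $\sF_m$ with new maximal points
$b_1,\dots,b_l$ above $a_1$. We use the following standard facts~\cite{CZ}.
\begin{enumerate}[label=(J\arabic*)]
\item\label{J1} $\LC$ and all extensions of $\BD_n$, $n<\omega$, are locally
tabular. In particular, each is the logic of its frames.
\item\label{J2} $L\supseteq\BD_n$ iff $\sC_{n+1}\notin\Cl(L)$;
$L\supseteq\KC$ iff $\sF_2\notin\Cl(L)$; and
$L\supseteq\LC$ iff $\sF_2,\sD_2\notin\Cl(L)$.
\end{enumerate}

A \emph{strict birelational frame} is a finite poset, not necessarily rooted,
with a binary relation $S$ such that:
\begin{enumerate}[label=(S\arabic*)]
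\item\label{S1} if $xSv$ and $x\leq y$, then $ySv'$ for some $v'\geq v$;
\item\label{S2} if $xSv$ and $v<v'$, then $ySv'$ for some $y>x$.
\end{enumerate}
Variables denote upsets. We set $x\Vdash\Box\alpha$ iff $x\leq y\,S\,v$ implies
$v\Vdash\alpha$, and $x\Vdash\Diam\alpha$ iff $v\Vdash\alpha$ for some $v$ with
$xSv$. The usual frames for $\IK$~\cite{FS,Simpson} only ask for $y\geq x$
in~\ref{S2}.

\section{The Calculus $\IW$}

\begin{example}
We derive $\Box\neg\neg p\to\neg\neg\Box p$ in $\IW$. Assume $\Box\neg\neg p$
and $\neg\Box p$. From $\Box(p\lor\neg p)$ we would get $\Box p$, so
$\Box(p\lor\neg p)\to\Box\bot$ holds. Now $\AxW$ gives $\Box\bot$, hence
$\Box p$, a contradiction.
\end{example}

\begin{proposition}[Soundness]\label{prop:sound}
Let $L$ be an intermediate logic.
\begin{enumerate}[label=(\roman*)]
\item $\IW+L$ is valid in every strict birelational frame whose cones are in
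$\Cl(L)$.
\item $\IW+L\subseteq\Fin(L)\subseteq\Wit(L)$ and
$\IW+L+(Cr)\subseteq\Finc(L)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Only $\AxW$ needs checking. Suppose that its antecedent holds at a point
where $\Box\beta$ fails, and let $x$ be a maximal such point. Let
$x\leq y\,S\,v$. If $v<v'$, then $zSv'$ for some $z>y$. Since
$z\Vdash\Box\beta$, we get $v'\Vdash\beta$. It follows that
$v\Vdash\alpha\lor(\alpha\to\beta)$. Thus
$x\Vdash\Box(\alpha\lor(\alpha\to\beta))$, whence $x\Vdash\Box\beta$, a
contradiction.

(ii) A $P$-model is a model on the strict birelational frame $P\times W$, where
$(x,w)\leq(y,w)$ for $x\leq y$ and $(x,w)S(x,v)$ for $x\in R(w,v)$. Hence the
unfoldings of the axioms of $\IW$ are valid in all frames, and so belong to
$\IPL$. The sets $\Fin(L)$ and $\Finc(L)$ contain $L$ and are closed under the
rules. In finite crisp models $(Cr)$ holds by distributivity. The remaining
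inclusion is Lemma~\ref{lem:cut}.
\end{proof}

To prove completeness, fix a tame logic $L$, together with a row of
Fig.~\ref{fig:tame} describing it. Put $\Cl=\Cl(L)$ and $\Lambda=\IW+L$. We
treat at the same time the \emph{crisp case}, in which $L$ is $\BD_n$ or
$\KC_n$ and $\Lambda=\IW+L+(Cr)$.

A \emph{theory} is a consistent prime set of formulas that contains $\Lambda$
and is closed under modus ponens. Recall that there is a theory containing $A$
and disjoint from $B$, unless some conjunction of members of $A$ implies in
$\Lambda$ some disjunction of members of $B$. For theories $u$ and $v$, write
$u\RL v$ if, for all $\theta$, $\Box\theta\in u$ implies $\theta\in v$ and
$\theta\in v$ implies $\Diam\theta\in u$. The next lemma is standard.

\begin{lemma}\label{lem:can}
Let $u$ be a theory.
\begin{enumerate}[label=(\roman*)]
\item If $\Diam\alpha\in u$, then $u\RL v$ for some $v$ with $\alpha\in v$.
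\item If $\Box(\alpha\to\beta)\notin u$, then there are $u'\supseteq u$ and $v$
with $u'\RL v$, $\alpha\in v$ and $\beta\notin v$.
\item In the crisp case, if $\Box\beta\notin u$, then $u\RL v$ for some $v$ with
$\beta\notin v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $A=\{\theta\mid\Box\theta\in u\}$ is closed under finite conjunctions,
and $B=\{\chi\mid\Diam\chi\notin u\}$ under finite disjunctions.

(i) Take $v\supseteq A\cup\{\alpha\}$ disjoint from $B$. If this were
impossible, then $\alpha\to(\theta\to\chi)\in\Lambda$ for some $\theta\in A$ and
$\chi\in B$. Then $\Diam(\theta\to\chi)\in u$, and $(FS_1)$ would give
$\Diam\chi\in u$.

(ii) Take $v\supseteq A\cup\{\alpha\}$ with $\beta\notin v$. Then take
$u'\supseteq u\cup\{\Diam\theta\mid\theta\in v\}$ disjoint from
$\{\Box\chi\mid\chi\notin v\}$. If this were impossible, then
$\Diam\theta\to\Box\chi\in u$ for some $\theta\in v$ and $\chi\notin v$, and
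$(FS_2)$ would give $\theta\to\chi\in A\subseteq v$.

(iii) Take $v\supseteq A$ disjoint from $B\cup\{\beta\}$. If this were
impossible, then $\Box(\beta\lor\chi)\in u$ for some $\chi\in B$, contrary
to~$(Cr)$.
\end{proof}

A finite set $\Sigma$ of formulas is \emph{closed} if it contains the immediate
subformulas of its conjunctions, disjunctions and implications. A
\emph{$\Sigma$-type} is a set $u\cap\Sigma$, where $u$ is a theory. A
\emph{defect} of a type $s$ is an implication
$\alpha\to\beta\in\Sigma\setminus s$ with $\alpha\notin s$. A type $t$
\emph{repairs} this defect if $s\cup\{\alpha\}\subseteq t$ and $\beta\notin t$.

A \emph{$\Sigma$-run} on a finite poset $U$ is a monotone map $\rho$ from $U$ to
the $\Sigma$-types such that each defect of each $\rho(x)$ is repaired by
$\rho(y)$ for some $y\geq x$. For formulas in $\Sigma$, membership in $\rho(x)$
then obeys the Kripke clauses for the propositional connectives. Runs can be
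restricted to closed subsets of $\Sigma$, and they pull back along covers.

The following lemma shows that a run for a world determines which types are
available for its successors. It is the only place in the completeness proof
where $\AxW$ is used.

\begin{lemma}\label{lem:step}
For every closed $\Sigma$ there is a closed $\Sigma^*$, containing $\Box\psi$
and $\Diam\psi$ for all $\psi\in\Sigma$, with the following property. For every
$\Sigma^*$-run $\rho$ on a finite poset $U$, there is a relation $\sim$ between
points of $U$ and $\Sigma$-types such that:
\begin{enumerate}[label=(\alph*)]
\item\label{a} If $x\sim s$, then $s$ \emph{fits} $x$: for all
$\psi\in\Sigma$, $\Box\psi\in\rho(x)$ implies $\psi\in s$, and $\psi\in s$
implies $\Diam\psi\in\rho(x)$.
\item\label{b} Let $\psi\in\Sigma$. If $\Diam\psi\in\rho(x)$, then $x\sim s$ for
some $s$ with $\psi\in s$. If $\Box\psi\notin\rho(x)$, then $y\sim s$ for some
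$y\geq x$ and some $s$ with $\psi\notin s$.
\item\label{c} If $x\sim s$ and $x\leq y$, then $y\sim t$ for some
$t\supseteq s$.
\item\label{d} If $x\sim s$, then each defect of $s$ is repaired by some $t$
such that $y\sim t$ for some $y>x$.
\item\label{e} In the crisp case, if $x\leq y$ and $y\sim t$, then $x\sim s$ for
some $s\subseteq t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ consist of the formulas $\bigwedge A$, $\bigvee A$ and
$\bigwedge A\to\beta$, for $A\subseteq\Sigma$ and $\beta\in\Sigma$. In
particular $\Sigma\subseteq\Gamma$. Put
\[
\Sigma^0=\{\,\Box\gamma,\ \Diam\gamma,\ \Box(\alpha\lor(\alpha\to\gamma))
\mid\gamma\in\Gamma,\ \alpha\in\Sigma\,\},\qquad
\Sigma^*=\Sigma^0\cup\{\delta\to\delta'\mid\delta,\delta'\in\Sigma^0\}.
\]
Let $x\sim s$ iff there are theories $u\RL v$ with
$u\cap\Sigma^0=\rho(x)\cap\Sigma^0$ and $v\cap\Sigma=s$.

Point~\ref{a} is immediate, and Lemma~\ref{lem:can}(i) gives the first half
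of~\ref{b}. For~\ref{c}, note that
$\Diam\bigwedge s\in\rho(x)\subseteq\rho(y)$ and use the same lemma.
For~\ref{e}, note that $\Box\bigvee(\Sigma\setminus t)$ is not in $\rho(y)$,
hence not in $\rho(x)$, and use Lemma~\ref{lem:can}(iii).

Now let $\gamma=\bigwedge A\to\beta\in\Gamma$, and let $y$ be maximal in $U$
subject to $\Box\gamma\notin\rho(y)$. We claim that:
\begin{enumerate}[label=(\arabic*)]
\item $\delta\to\Box\gamma\in\rho(y)$ for every
$\delta\in\Sigma^0\setminus\rho(y)$;
\item $y\sim t$ for some $t\supseteq A$ with $\beta\notin t$;
\item $\Box(\alpha\lor(\alpha\to\gamma))\in\rho(y)$ for every
$\alpha\in\Sigma$.
\end{enumerate}
If (1) failed, $\delta\to\Box\gamma$ would be a defect of $\rho(y)$. It would be
repaired strictly above $y$, against maximality. For~(2), take a theory $u$ with
$u\cap\Sigma^*=\rho(y)$. Lemma~\ref{lem:can}(ii) gives $u'\supseteq u$ and $v$
with $u'\RL v$, $A\subseteq v$ and $\beta\notin v$. Then $\Box\gamma\notin u'$,
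so $u'\cap\Sigma^0=\rho(y)\cap\Sigma^0$ by~(1). Hence $y\sim v\cap\Sigma$. If
(3) failed, then (1) and $\AxW$ would give $\Box\gamma\in\rho(y)$.

The second half of~\ref{b} follows from (2) with $A=\emptyset$. To
prove~\ref{d}, let $u\RL v$ show that $x\sim s$, and let $\alpha\to\beta$ be a
defect of $s$. Put $\gamma=\bigwedge(s\cup\{\alpha\})\to\beta$. Then
$\gamma\notin v$, so $\Box\gamma\notin\rho(x)$. Choose $y\geq x$ maximal with
$\Box\gamma\notin\rho(y)$. By~(2), $y\sim t$ for some $t$ that repairs the
defect. Suppose that $y=x$. Then (3) gives
$\alpha\lor(\alpha\to\gamma)\in v$. But $\alpha\notin v$, and
$\alpha\to\gamma$ is equivalent to $\gamma\notin v$. Therefore $y>x$.
\end{proof}

Next we assemble these types into runs, without leaving the class $\Cl$. A
closed set $\Sigma$ is \emph{adequate} if the following holds.
\begin{itemize}
\item If $L=\KC_n$, then $\neg\neg\delta\in\Sigma$ for every atom
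$\delta\in\Sigma$.
\item If $L$ is $\LC_n$, $\FK$ or $\CT$, then for all propositional combinations
$\alpha,\beta$ of atoms of $\Sigma$, the set $\Sigma$ contains some
$\alpha'\to\beta'$ with $\alpha',\beta'$ equivalent in $L$ to $\alpha,\beta$.
\end{itemize}
Every finite set has an adequate extension; in the second case this follows
from~\ref{J1}.

\begin{lemma}\label{lem:cover}
Let $\Sigma$ be adequate, $P\in\Cl$, and $U$ an upset of $P$, with $U=P$ in the
crisp case. Let $\rho$ and $\sim$ be as in Lemma~\ref{lem:step}. There is a
cover $g:P'\to P$ with $P'\in\Cl$ that has the following property. Whenever
$g(\xi)\sim s$, there is a $\Sigma$-run $\sigma$ on $\up\xi$ (on $P'$ in the
crisp case) such that $\sigma(\xi)=s$ and $\sigma(\eta)$ fits $g(\eta)$ for
all~$\eta$.
\end{lemma}

\begin{proof}
Let $r$ be the root of $P$ and $N=2^{|\Sigma|}$. Let $T$ be the tree of
sequences $\langle(x_1,i_1),\dots,(x_l,i_l)\rangle$ with $l\geq0$,
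$r<x_1<\dots<x_l$ and $0\leq i_j\leq N$, ordered by extension. Let $g$ send such
a sequence to $x_l$, and the empty sequence to $r$. This is a cover, and $T$ has
the same depth as $P$.

\smallskip\noindent\emph{Case $\BD_n$.}
Take $P'=T$. Starting from $\sigma(\xi)=s$, we define $\sigma$ upwards so that
$g(\eta)\sim\sigma(\eta)$. Suppose that $\sigma(\eta)$ is defined. For each of
its defects, \ref{d} gives a repairing type $t$ and a point $y>g(\eta)$ with
$y\sim t$. Assign $t$ to a child $(y,i)$ of $\eta$, using different indices $i$
for different defects. Assign types to the other children by~\ref{c}. The result
is a run.

In the crisp case, first use~\ref{e} to assign types along the path from $\xi$
down to the root. Then proceed upwards from every point of this path. There are
enough indices to choose the repairing children off the path.

\smallskip\noindent\emph{Case $\KC_n$.}
If $P$ is a single point, the previous case applies. Otherwise let $m$ be the
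greatest point of $P$. Obtain $P'$ from $T$ by deleting the points in
$g^{-1}(m)$ and adding a greatest point, which is sent to $m$.

For any type $s_0$, at most one type $t\supseteq s_0$ satisfies $m\sim t$.
Indeed, such a $t$ has no defects by~\ref{d}, so it is determined by its atoms
through the classical truth tables. For each atom $\delta\in\Sigma$, the type
$s_0$ contains $\neg\delta$ or $\neg\neg\delta$, and this decides whether
$\delta\in t$.

Now repeat the previous construction, and let $s_0$ be the type at the least
point of the domain. Give the greatest point the unique type $t\supseteq s_0$
with $m\sim t$. By~\ref{c}, this type exists and contains all other values of
$\sigma$. It also makes every repair for which \ref{d} selects $y=m$. In the
crisp case, if $\xi$ is the greatest point, start from a type $s_0\subseteq s$
with $r\sim s_0$, given by~\ref{e}; then $t=s$.

\smallskip
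In the remaining cases, the $\Sigma$-types correspond to the prime filters of a
finite $L$-algebra. Hence the types containing $s$ form a frame in $\Cl$.
Moreover:
\begin{enumerate}[label=(d$'$)]
\item if $x\sim s$ and $s\subsetneq t$, then $y\sim t$ for some $y>x$.
\end{enumerate}
To see this, take the implication in $\Sigma$ that represents
$\bigwedge t\to\bigvee(\Sigma\setminus t)$. It is a defect of $s$, and only $t$
repairs it. By (d$'$), maximal points are related only to maximal types. Note
also that a monotone map $\sigma$ is a run if, for each $\eta$, every type
containing $\sigma(\eta)$ is a value of $\sigma$ on $\up\eta$.

\smallskip\noindent\emph{Case $\LC_n$.}
Take $P'=P$. Let $s=s_0\subsetneq\dots\subsetneq s_k$ be the types containing
$s$. By (d$'$), choose $\xi=x_0<\dots<x_k$ with $x_i\sim s_i$, and put
$\sigma(x_i)=s_i$. For $y>x_k$ put $\sigma(y)=s_k$, which fits $y$ by~\ref{c}.
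For $x_i<y<x_{i+1}$, put $\sigma(y)=s_i$ if $s_i$ contains every
$\psi\in\Sigma$ with $\Box\psi\in\rho(y)$, and $\sigma(y)=s_{i+1}$ otherwise.
This map is monotone and takes all the values $s_i$, so it is a run.

If $\sigma(y)=s_i$, the $\Diam$-condition of~\ref{a} is inherited from $x_i$.
If $\sigma(y)=s_{i+1}$, the $\Box$-condition is inherited from $x_{i+1}$. In
this second case \ref{c} gives $y\sim t$ with $t\supseteq s_i$, and $t\neq s_i$
by~\ref{a}. So $t\supseteq s_{i+1}$, and the $\Diam$-condition follows.

\smallskip\noindent\emph{Case $\FK$.}
Take any cover $g:\sF_2\to P$. If $s$ is maximal, the constant run works
by~\ref{c}. Otherwise $\xi$ is the root, and there are one or two types strictly
above $s$, all maximal. By~\ref{c}, each of $g(a_1),g(a_2)$ is related to one of
these types. By (d$'$), each of these types is related to $g(a_1)$ or $g(a_2)$.
Since there are at most two types, we can choose $\sigma(a_1),\sigma(a_2)$ so
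that $g(a_i)\sim\sigma(a_i)$ and all these types are used.

\smallskip\noindent\emph{Case $\CT$.}
If $P$ has depth at most $2$, the first case applies. Otherwise let $a$ be its
point of depth $2$. Obtain $P'$ from $T$ by allowing $a$ to occur only with
index $0$. If $\xi$ is not the root, proceed as in the first case.

Let $\xi$ be the root. At most one type strictly above $s$ is not maximal. If
there is one, then (d$'$) relates it to $a$, and we assign it to $(a,0)$. By
(d$'$) and~\ref{c}, each maximal type strictly above $s$ is related to a maximal
point $y$. Assign it to a child $(y,i)$ of the root, using different indices for
different types. Assign types to the other children by~\ref{c}, and continue
upwards as in the first case.
\end{proof}

\begin{lemma}\label{lem:real}
Every finite set $\Delta$ of formulas has an adequate extension $\Sigma$ with
the following property. Let $P\in\Cl$, and let $\rho$ be a $\Sigma$-run on an
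upset $U$ of $P$, with $U=P$ in the crisp case. Then there are a cover
$g:P'\to P$ with $P'\in\Cl$, a $P'$-model (crisp in the crisp case) and a world
$w$ such that
\[
\eta,w\Vdash\varphi\iff\varphi\in\rho(g(\eta))\qquad
\text{for all }\varphi\in\Delta\text{ and }\eta\in g^{-1}(U).
\]
\end{lemma}

\begin{proof}
We may assume that $\Delta$ is closed, and we use induction on its modal depth.
For depth $0$, take any adequate extension, the identity cover, and one world
$w$ with $e(w,p)=\{x\in U\mid p\in\rho(x)\}$.

Otherwise, apply the induction hypothesis to
$\Delta_1=\{\psi\mid\Box\psi\in\Delta\text{ or }\Diam\psi\in\Delta\}$, obtaining
$\Sigma_1$. Let $\Sigma$ be an adequate extension of $\Delta\cup\Sigma_1^*$.
Given $\rho$, apply Lemmas~\ref{lem:step} and~\ref{lem:cover} to its restriction
to $\Sigma_1^*$. We get a relation $\sim$ and a cover $g_0:P_0\to P$. List the
pairs $(\xi_j,s_j)$, $1\leq j\leq k$, with $g_0(\xi_j)\sim s_j$. Let $\sigma_j$
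be the corresponding $\Sigma_1$-runs and $U_j$ their domains.

For $j=1,\dots,k$ in turn, pull $\sigma_j$ back to $P_{j-1}$ and apply the
property of $\Sigma_1$. This gives a cover $P_j\to P_{j-1}$ and a $P_j$-model
with a distinguished world $w_j$. Let $P'=P_k$, let $f:P'\to P_0$ be the
composite cover, and let $g=g_0\circ f$. Pull all $k$ models back to $P'$ and
form their disjoint union. Then
\[
\eta,w_j\Vdash\psi\iff\psi\in\sigma_j(f(\eta))\qquad
\text{for }\psi\in\Delta_1\text{ and }\eta\in f^{-1}(U_j).
\]
Add a world $w$ with $R(w,w_j)=f^{-1}(U_j)$ and
$e(w,p)=\{\eta\in g^{-1}(U)\mid p\in\rho(g(\eta))\}$. All other new values of
$R$ are empty.

Since $\rho\circ g$ is a run, it suffices to check the claim for the modal atoms
of $\Delta$. Let $\eta\in g^{-1}(U)$. The values of each $\sigma_j$ fit the
corresponding points of $U$. So $\Box\psi\in\rho(g(\eta))$ implies
$\eta,w\Vdash\Box\psi$, and $\eta,w\Vdash\Diam\psi$ implies
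$\Diam\psi\in\rho(g(\eta))$.

Suppose that $\Box\psi\notin\rho(g(\eta))$. By~\ref{b} there are
$y\geq g(\eta)$ and $s$ with $y\sim s$ and $\psi\notin s$. Choose
$\eta'\geq\eta$ with $g(\eta')=y$. Then $(f(\eta'),s)=(\xi_j,s_j)$ for some $j$.
Thus $\eta'\in R(w,w_j)$ and $\eta',w_j\nVdash\psi$, so
$\eta,w\nVdash\Box\psi$. Finally, if $\Diam\psi\in\rho(g(\eta))$, then \ref{b}
gives $j$ with $\xi_j=f(\eta)$ and $\psi\in s_j$. Hence
$\eta,w\Vdash\Diam\psi$.
\end{proof}

\begin{proposition}[Completeness]\label{prop:compl}
Let $L$ be tame.
\begin{enumerate}[label=(\roman*)]
\item Every $\varphi\notin\IW+L$ fails in a $P$-model with $P\in\Cl(L)$. Hence
$\IW+L=\Fin(L)$, and this is the logic of the strict birelational frames with
cones in $\Cl(L)$.
\item If $L$ is $\BD_n$ or $\KC_n$, where $1\leq n\leq\omega$, then
$\IW+L+(Cr)=\Finc(L)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\varphi\notin\Lambda$, and take $\Sigma$ from Lemma~\ref{lem:real} for
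$\Delta=\{\varphi\}$. Let $\Theta$ be the conjunction of the formulas
$\bigwedge A\to\bigvee(\Sigma\setminus A)$, where $A\subseteq\Sigma$ is not a
type. Then $\Theta\in\Lambda$. So $\Theta\to\varphi$, read as a propositional
formula in its atoms, is not in $L$. Choose $P\in\Cl$ and a valuation of the
atoms such that the root forces $\Theta$ but not $\varphi$.

Let $\rho(x)$ be the set of members of $\Sigma$ forced at $x$. By $\Theta$, each
$\rho(x)$ is a type, so $\rho$ is a run. Lemma~\ref{lem:real} now gives a
countermodel for $\varphi$, which is crisp in the crisp case. The rest follows
from Proposition~\ref{prop:sound} and from the strict birelational frame
$P\times W$ described in its proof.
\end{proof}

The algebra $[0,1]$ generates the variety of $\LC$-algebras, and its finite
models are witnessed. By Lemma~\ref{lem:cut} we therefore have $\GW=\Fin(\LC)$.
Since $\GK=\IK+\LC$, we get:

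\begin{corollary}\label{cor:gw}
$\GW=\GK+\AxW$, and $\GW$ is the logic of the strict birelational frames in
which every cone is a chain.
\end{corollary}

The countermodels built above need not be witnessed. Over a tree, however,
witnesses that work on different cones can be glued together.

\begin{lemma}\label{lem:glue}
Let the frame $P$ be a tree. If $\varphi$ fails in a $P$-model, then it fails in
a witnessed $P$-model.
\end{lemma}

\begin{proof}
Let $\langle W,R,e\rangle$ be the given model. The new worlds are the maps
$f:U_f\to W$, where $U_f$ is an upset of $P$ and $f(x)=f(y)$ whenever $x\leq y$
in $U_f$. There are finitely many such maps. Put
\[
R'(f,f')=\{x\in U_f\cap U_{f'}\mid x\in R(f(x),f'(x))\},\qquad
e'(f,p)=\{x\in U_f\mid x\in e(f(x),p)\}.
\]
For $x\in U_f$ we have $x,f\Vdash\psi$ iff $x,f(x)\Vdash\psi$. This follows by
induction on $\psi$, using the constant maps on $P$ in the modal cases. So
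$\varphi$ fails in the new model.

Fix $f$ and $\Box\psi$, and let $y_1,\dots,y_k$ be the maximal points outside
$e'(f,\Box\psi)$. By maximality, for each $j$ there is $f_j$ with
$y_j\in R'(f,f_j)$ and $y_j,f_j\nVdash\psi$. The cones $\up y_j$ are pairwise
disjoint, because $P$ is a tree. Let $f^*$ be the map on their union that agrees
with $f_j$ on $\up y_j$. The upset $R'(f,f^*)\to e'(f^*,\psi)$ contains
$e'(f,\Box\psi)$ and omits every $y_j$, so it equals $e'(f,\Box\psi)$. For
$\Diam\psi$, glue in the same way witnesses chosen at the minimal points of
$e'(f,\Diam\psi)$.
\end{proof}

\begin{proposition}\label{prop:wit}
If $L$ is $\BD_n$, $\LC_n$, $\FK$ or $\CT$, then $\IW+L=\Wit(L)$.
\end{proposition}

\begin{proof}
For these logics, the proof of Lemma~\ref{lem:cover} shows that every frame in
$\Cl(L)$ is an image of a tree in $\Cl(L)$. Pull the countermodel of
Proposition~\ref{prop:compl} back to such a tree, and apply
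Lemma~\ref{lem:glue}. The other inclusion is Proposition~\ref{prop:sound}.
\end{proof}

Taking $L=\IPL$ in these results, we obtain:

\begin{theorem}\label{thm:main}
The following are equivalent for every formula $\varphi$:
\begin{enumerate}[label=(\roman*)]
\item $\varphi\in\IW$;
\item $\varphi$ is valid in all witnessed models over Heyting algebras;
\item $\varphi$ is valid in all finite models over Heyting algebras;
\item $\varphi$ is valid in all first-order Kripke models of $\IK$ with a finite
poset and finite domains;
\item $\varphi$ is valid in all (finite) strict birelational frames.
\end{enumerate}
Every non-theorem of $\IW$ has a finite witnessed countermodel over a finite
algebra. Moreover, $\IW+(Cr)$ is the logic of the finite crisp models over
Heyting algebras.
\end{theorem}

Witnesses also give the upper bound in the next theorem.

\begin{theorem}\label{thm:exp}
The validity problem for $\IW$ is EXPSPACE-complete.
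\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:cut}, $\varphi\in\IW$ iff the
unfolding of $\varphi$ over $(|\varphi|+1)^{|\varphi|}$ worlds is in $\IPL$;
smaller models can be padded with inaccessible worlds. This unfolding has length
$2^{\mathrm{poly}(|\varphi|)}$, and $\IPL$ is in PSPACE~\cite{Statman}. This
gives the upper bound.

For the lower bound we use succinct quantified Boolean formulas. An instance is
a number $n\geq1$ and a Boolean formula $\kappa$ whose variables include
$z_{k,j}$ for $1\leq k\leq3$ and $0\leq j\leq n$. Let $N=2^n$. An assignment to
the variables of $\kappa$ names a clause with three literals over
$p_0,\dots,p_{N-1}$. Its $k$-th literal says that $p_i$ has value $z_{k,0}$,
where $i$ has the binary digits $z_{k,1},\dots,z_{k,n}$. Let $M$ be the
conjunction of the clauses named by assignments that satisfy $\kappa$. It is
EXPSPACE-hard to decide whether
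\[
\Omega=\exists p_0\,\forall p_1\cdots\exists p_{N-2}\,\forall p_{N-1}\,M
\]
is true. This is the Cook--Levin encoding of alternating exponential time, which
equals EXPSPACE~\cite{CKS}; the other variables of $\kappa$ stand for the gates
of the circuit that describes $M$.

\smallskip\noindent\emph{Step 1: an exponentially large propositional encoding.}
We follow the idea of~\cite{Statman}. Take variables $q_0,\dots,q_N$, $h$,
$p_i^0,p_i^1$, and $z^0,z^1$ for each variable $z$ of $\kappa$. Let $\kappa^-$
be the negation normal form of $\neg\kappa$, with $z^1$ in place of $z$ and
$z^0$ in place of $\neg z$. Write $i_1\dots i_n$ for the binary digits of $i$.
Let $\mathcal H$ consist of the following formulas, for $i<N$, $1\leq k\leq3$
and $\eps\in\{0,1\}$:
\begin{enumerate}[label=(H\arabic*)]
\item $\bigl((p_i^0\to q_{i+1})\star_i(p_i^1\to q_{i+1})\bigr)\to q_i$, where
$\star_i$ is $\lor$ for even $i$ and $\land$ for odd $i$;
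\item $\bigl(\bigwedge_z(z^0\lor z^1)\to h\bigr)\to q_N$;
\item $\kappa^-\to h$;
\item $p_i^\eps\land z_{k,0}^\eps\land\bigwedge_{j=1}^n z_{k,j}^{i_j}\to h$.
\end{enumerate}
We claim that $\mathcal H$ implies $q_0$ in $\IPL$ iff $\Omega$ is true.
Identify an assignment $\tau$ to $p_0,\dots,p_{i-1}$ with the set of variables
$p_j^{\tau(p_j)}$, and call $i$ its length. Call $\tau$ \emph{winning} if the
rest of $\Omega$ is true under $\tau$, and \emph{losing} otherwise.

If $\tau$ is winning and has length $i$, then $\mathcal H\cup\tau$ implies
$q_i$. For $i=N$, each choice of one of $z^0,z^1$ for all $z$ gives $h$ by (H3)
or (H4), so (H2) applies. For smaller $i$, use (H1) and downward induction. This
proves one direction.

If $\Omega$ is false, order the losing assignments by extension. Above each
losing $\tau$ of length $N$, add a point $\tau^*$. Let $\tau$ force its own
variables. Let $\tau^*$ force in addition the variables $z^\eps$ of an
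assignment that satisfies $\kappa$ and names a clause false under $\tau$. Let
$h$ fail everywhere, and let $q_i$ fail exactly at or below the losing
assignments of length $i$. A losing assignment of even length $i<N$ has two
losing extensions of length $i+1$, and one of odd length has at least one. So
(H1) holds. The points $\tau^*$ make (H2) hold. Every point lies below some
$\tau^*$, where the antecedents of (H3) and (H4) fail. Thus the root forces
$\mathcal H$ but not $q_0$.

\smallskip\noindent\emph{Step 2: compression.}
We distribute $\mathcal H$ over a binary tree of worlds of height $n$. We use
the variables $a,b,c,h,p^0,p^1$, the variables $z^\eps$, and address variables
$d_j^\eps$ for $1\leq j\leq n$. Put
\[
\mathrm{Eq}(d,\mu,\nu)=(\mu\to\Box(d\to\nu))\land(\Diam(d\land\nu)\to\mu).
\]
For $l<n$, let $\Phi_l$ be the conjunction of the following formulas, where
$d^\eps$ abbreviates $d_{l+1}^\eps$:
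\begin{itemize}
\item $\Diam d^0$ and $\Diam d^1$;
\item $\mathrm{Eq}(d^0,a,a)$, $\mathrm{Eq}(d^0,c,b)$, $\mathrm{Eq}(d^1,c,a)$ and
$\mathrm{Eq}(d^1,b,b)$;
\item $\mathrm{Eq}(d^0,\mu,\mu)$ and $\mathrm{Eq}(d^1,\mu,\mu)$, where $\mu$ is
$h$, any $z^\eps$, or any $d_j^\eps$ with $j\leq l$.
\end{itemize}
Let $\Phi_n$ be the conjunction, over all $k$ and $\eps$, of
\begin{gather*}
d_n^0\land\bigl((p^0\to b)\lor(p^1\to b)\bigr)\to a,\qquad
d_n^1\land(p^0\to b)\land(p^1\to b)\to a,\\
p^\eps\land z_{k,0}^\eps\land\textstyle\bigwedge_{j=1}^n
\bigl((d_j^0\land z_{k,j}^0)\lor(d_j^1\land z_{k,j}^1)\bigr)\to h.
\end{gather*}
Let $\Psi$ be the conjunction of (H2) and (H3), with $b$ in place of $q_N$. The
formula $\varphi=\bigl(\Psi\land\bigwedge_{l\leq n}\Box^l\Phi_l\bigr)\to a$ can
be computed in polynomial time.

Suppose that $\Omega$ is true and that the antecedent of $\varphi$ holds at
$x,w$ in a $P$-model. The formulas $\Diam d^\eps$ select a binary tree of worlds
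with root $w$, all of whose edges are present at $x$. On $\up x$, the formulas
$\mathrm{Eq}$ have the following effect. The variables $h$ and $z^\eps$ have the
same values throughout the tree, and leaf $i$ forces every $d_j^{i_j}$. The
value of $b$ at leaf $i$ equals that of $a$ at leaf $i+1$. The values of $a$ at
the first leaf and of $b$ at the last leaf equal those at $w$. Interpret $q_i$
and $p_i^\eps$ as $a$ and $p^\eps$ at leaf $i$, and $q_N$ as $b$ at $w$. Then
$\mathcal H$ holds at $x$, so $x,w\Vdash a$. Hence $\varphi\in\IW$.

Suppose that $\Omega$ is false. Over the countermodel of Step~1, take the full
binary tree of height $n$ with the crisp child relation. At the node whose
leaves are $i,\dots,j-1$, interpret $a,b$ as $q_i,q_j$ and, if the node is not a
leaf, $c$ as $q_{(i+j)/2}$. Interpret $p^\eps$ at leaf $i$ as $p_i^\eps$, and
keep the values of $h$ and $z^\eps$ everywhere. Give $d_l^\eps$ value $1$ at the
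nodes whose address has $l$-th digit $\eps$, and value $0$ elsewhere. In this
model the antecedent of $\varphi$ holds at the root and $a$ fails. Hence
$\varphi\notin\IW$.
\end{proof}

\section{Intermediate Logics}

We now prove the converse of Proposition~\ref{prop:compl}(i). Until
Theorem~\ref{thm:class}, let $L$ be an intermediate logic with $\IW+L=\Fin(L)$,
and let $\Cl=\Cl(L)$. We show that $\Cl$ has an amalgamation property, and then
determine the classes that have it.

A \emph{link} between frames $Q$ and $Y$ is a relation $Z\subseteq Q\times Y$
that satisfies \ref{S1}, \ref{S2} and:
\begin{enumerate}[label=(Z\arabic*)]
\item\label{Z1} the root of $Q$ is related to the root of $Y$ and to no other
point;
\item\label{Z2} if $qZz_1$, $q\leq q'$, $q'Zz_2$ and $z_2\leq z\leq z_1$, then
$qZz$.
\end{enumerate}
For example, let $f:Q\to E$ and $f':Y\to E$ be covers, where $z<z'$ implies
$f'(z)<f'(z')$. Then $Q\times_EY=\{(q,z)\mid f(q)=f'(z)\}$ is a link. Strictness
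of $f'$ gives \ref{S2} and~\ref{Z1}. For \ref{Z2}, note that
$f(q)\leq f'(z_2)\leq f'(z)\leq f'(z_1)=f(q)$.

Under the componentwise order, a link is itself a frame. We call it
\emph{tight} if the following holds whenever $(q',z')$ is an immediate successor
of $(q,z)$ in $Z$: among the pairs of $Z$ above $(q,z)$, it is the only one with
first component $q'$, or the only one with second component $z'$.

The next lemma uses Esakia duality~\cite{Esakia} and a modal version of Jankov's
formulas.

\begin{lemma}\label{lem:link}
Let $Z$ be a link between $Q,Y\in\Cl$. There are a rooted Esakia space $X$ dual
to an $L$-algebra, and continuous surjective p-morphisms $g:X\to Q$ and
$h:X\to Y$, such that $(g(y),h(y))\in Z$ for all $y\in X$, and only the root of
$X$ is sent to the root of $Q$. If $Z$ is tight, then $Z\in\Cl$.
\end{lemma}

\begin{proof}
The disjoint union of $Q$ and $Y$, with the relation $Z$, is a strict
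birelational frame with cones in $\Cl$. For $V\in\Up(Y)$, let $\Box V$ and
$\Diam V$ be the sets of points of $Q$ that force $\Box p$ and $\Diam p$ when
$p$ denotes $V$. Take variables $q_U$ for $U\in\Up(Q)$ and $p_V$ for
$V\in\Up(Y)$. Let $D_Q$ be the conjunction of $\neg q_\emptyset$ and all
formulas $q_{U\star U'}\leftrightarrow(q_U\star q_{U'})$ with
$\star\in\{\land,\lor,\to\}$. Define $D_Y$ likewise. Let $U_0$ be $Q$ without
its root, and let $\chi$ be
\[
\Bigl(D_Q\land\Box D_Y\land\bigwedge_{V\in\Up(Y)}
\bigl((\Box p_V\leftrightarrow q_{\Box V})\land
(\Diam p_V\leftrightarrow q_{\Diam V})\bigr)\Bigr)\to q_{U_0}.
\]
If $q_U$ denotes $U$ and $p_V$ denotes $V$, then $\chi$ fails at the root of
$Q$. So $\chi\notin\IW+L=\Fin(L)$, by Proposition~\ref{prop:sound}.

Let $\chi$ fail at a world $w$ of a finite model over an $L$-algebra. Represent
the algebra by the clopen upsets of its Esakia space. Since there are finitely
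many worlds, the forcing clauses for $P$-models apply at the points of this
space. The points where the antecedent of $\chi$ holds at $w$ and $q_{U_0}$
fails form a nonempty clopen set. Let $x$ be a maximal point of this set, and
let $X=\up x$.

By $D_Q$, the map $U\mapsto e(w,q_U)\cap X$ is a Heyting homomorphism. It is
therefore $g^{-1}$ for a continuous p-morphism $g:X\to Q$. By the choice of $x$,
the preimage of the root of $Q$ is $\{x\}$. This root lies in $\Diam Y$, so
$x\in R(w,v)$ for some world $v$. Then $x,v\Vdash D_Y$, which gives $h:X\to Y$
in the same way.

Let $y\in X$ and $z=h(y)$. From $y,v\Vdash p_{\up z}$ we get
$g(y)\in\Diam\up z$. From $y,v\nVdash p_{Y\setminus\dn z}$ we get
$g(y)\notin\Box(Y\setminus\dn z)$. By~\ref{Z2}, $(g(y),z)\in Z$. In particular,
$h(x)$ is the root of $Y$ by~\ref{Z1}. So both maps are surjective.

Suppose that $Z$ is tight, and let $(q',z')$ be an immediate successor of
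$(g(y),h(y))$. Above $y$ there is a point where $g$ takes the value $q'$, and
one where $h$ takes the value $z'$. By tightness, $(g,h)$ takes the value
$(q',z')$ at one of them. Hence $(g,h)$ is a continuous p-morphism onto $Z$, and
$Z\in\Cl$.
\end{proof}

We will also use a simple observation. If a point $x$ has two immediate
successors that are not maximal, then $\sD_2$ is an image of $\up x$: send $x$
to $r$, these two points to $a_1$ and $a_2$, and the rest to $t$.

\begin{lemma}\label{lem:grow}
\begin{enumerate}[label=(\roman*)]
\item\label{g1} If $\sD_2\in\Cl$, then $\sD_m\in\Cl$ for all $m$.
\item\label{g2} If $\sF_3\in\Cl$, then $\sF_m\in\Cl$ for all $m$.
\item\label{g3} If $\sC_3,\sF_m\in\Cl$, where $m\geq2$, then $\sK_{m,m}\in\Cl$.
\item\label{g4} If $\sK_{2,2}\in\Cl$, then $\sF_3\in\Cl$.
\item\label{g5} If $\sC_4,\sK_{2,1}\in\Cl$, then $\sD_2\in\Cl$.
\item\label{g6} Let $3\leq n<\omega$, and let $\Cl$ contain $\sC_n$ and all
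$\sD_m$. Then $\Cl$ contains all frames of depth at most $n$ with a greatest
point. If it also contains all $\sF_m$, then it contains all frames of depth at
most $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{g1} Map $\sD_2$ onto $\sC_3$ by $a_1\mapsto c_1$ and $a_2,t\mapsto c_2$.
Map $\sD_m$ onto $\sC_3$ level by level. The link
$\sD_2\times_{\sC_3}\sD_m$ consists of $(r,r)$, the pairs $(a_1,a_i)$,
$(a_2,t)$ and $(t,t)$. It is tight and isomorphic to $\sD_{m+1}$. Use induction
on $m$.

\ref{g2} Map $\sF_3$ onto $\sF_2$ by $a_1\mapsto a_1$ and
$a_2,a_3\mapsto a_2$. Map $\sF_m$ onto $\sF_2$ by $a_m\mapsto a_2$ and
$a_i\mapsto a_1$ for $i<m$. The maximal points of $\sF_3\times_{\sF_2}\sF_m$ are
the pairs $(a_1,a_i)$ with $i<m$, $(a_2,a_m)$ and $(a_3,a_m)$. This link is
tight and isomorphic to $\sF_{m+1}$.

\ref{g3} Apply Lemma~\ref{lem:link} to $\sC_3\times_{\sC_2}\sF_m$, where only
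the roots are sent to $c_0$. The nonempty upsets $h^{-1}(a_i)$ partition $X$
without its root. One of them, say $h^{-1}(a_1)$, contains a point where $g$ has
value $c_1$. Send the points of this upset to $a_1$ or $b_1$ according as $g$
has value $c_1$ or $c_2$. Send every other point $y$ to $h(y)$. This is a
continuous p-morphism onto $\sK_{m,1}$, so $\sK_{m,1}\in\Cl$.

Next apply the lemma to $\sK_{m,1}\times_{\sC_2}\sF_m$, where exactly the
maximal points are sent to $c_1$. If $g(y)=a_1$, then $h(y)=r$. So for each $i$
there is a point above $y$ where $(g,h)$ has value $(b_1,a_i)$. Send the points
with value $(b_1,a_i)$ to $b_i$, and every other point $y$ to $g(y)$. This is a
continuous p-morphism onto $\sK_{m,m}$.

\ref{g4} Take the two covers $\sK_{2,2}\to\sK_{1,2}$ that fix $r,a_1,b_1,b_2$
and send $a_2$ to $b_1$ and to $b_2$, respectively. The resulting link is
\[
\{(r,r),\ (a_1,a_1),\ (b_1,b_1),\ (b_2,b_2),\ (a_2,b_1),\ (b_2,a_2)\}.
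\]
It is tight and isomorphic to $\sK_{3,2}$, which has $\sF_3$ as an image.

\ref{g5} The relation
\[
\{(c_0,r),\ (c_1,a_2),\ (c_2,a_2),\ (c_3,a_2),\ (c_2,a_1),\ (c_3,b_1)\}
\]
is a tight link between $\sC_4$ and $\sK_{2,1}$. Its root has the two
non-maximal immediate successors $(c_1,a_2)$ and $(c_2,a_1)$. So it has $\sD_2$
as an image.

\ref{g6} For a frame $P$, let $P^0=P$, and let $P^1$ be $P$ with a new greatest
point $t$. Take $\eps=1$ for the first assertion and $\eps=0$ for the second.
Fix $m$ and put $k=n-1-\eps$. Let $\sS_j$ consist of a root below $m$ disjoint
chains of $j$ points each.

We first show that $\sS_j^\eps\in\Cl$ for $1\leq j\leq k$. For $j=1$ this frame
is $\sF_m$ or $\sD_m$. For $j\geq2$, let $Q$ be $\sF_m$ with a chain
$c_2<\dots<c_j$ added above all its points. Then $Q^\eps$ is isomorphic to the
tight link $\sC_{j+1+\eps}\times_{\sC_3}\sD_m$, where $c_i$ is sent to
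$c_{\min(i,2)}$. So $Q^\eps\in\Cl$. Now consider the pairs
\[
(r,r),\qquad(a_i,a_i),\qquad(c_l,a_i)\qquad(1\leq i\leq m,\ 2\leq l\leq j),
\]
together with $(t,t)$ if $\eps=1$. They form a tight link between $Q^\eps$ and
$\sF_m^\eps$, isomorphic to $\sS_j^\eps$.

For $0\leq j\leq k$, let $\sT_j$ be the tree with levels $0,\dots,k$ in which
points of level less than $j$ have $m$ children, and the other points of level
less than $k$ have one. Then $\sT_0^\eps=\sC_n\in\Cl$. For $j<k$, let
$E=\sC_{k-j+1+\eps}$. Map $\sS_{k-j}^\eps$ onto $E$ level by level. Map
$\sT_j^\eps$ onto $E$ by sending levels $0,\dots,j$ to $c_0$ and level $j+i$ to
$c_i$. The link $\sT_j^\eps\times_E\sS_{k-j}^\eps$ is isomorphic to
$\sT_{j+1}^\eps$. It is tight: a step from level $j$ to level $j+1$ is
determined by its second component, and every other step by its first. By
induction, $\sT_k^\eps\in\Cl$.

The frame $\sT_k$ is the full $m$-ary tree of depth $n-\eps$. For large $m$,
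every given frame of depth at most $n$, with a greatest point if $\eps=1$, is an
image of $\sT_k^\eps$.
\end{proof}

\begin{theorem}\label{thm:class}
Let $L$ be a consistent intermediate logic.
\begin{enumerate}[label=(\roman*)]
\item $\IW+L=\Fin(L)$ iff $L$ is $\BD_n$, $\KC_n$ or $\LC_n$ for some
$1\leq n\leq\omega$, or $L$ is $\FK$ or $\CT$.
\item $\IW+L=\Wit(L)$ iff $L$ is $\BD_n$ or $\LC_n$ for some
$1\leq n\leq\omega$, or $L$ is $\FK$ or $\CT$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications from right to left are Propositions~\ref{prop:compl}
and~\ref{prop:wit}.

Suppose that $\IW+L=\Fin(L)$, and let $n\leq\omega$ be the supremum of the
depths of the frames in $\Cl=\Cl(L)$. Then $\sC_j\in\Cl$ for all finite
$j\leq n$. We show that $\Cl$ is one of the classes in Fig.~\ref{fig:tame}.

Assume first that $\sF_2\notin\Cl$. Then every frame in $\Cl$ has a greatest
point. Otherwise, take $x$ maximal among the points that lie below two maximal
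points. Each $y>x$ lies below exactly one maximal point, so $\up x$ maps onto
$\sF_2$. If all frames in $\Cl$ are chains, then $\Cl=\Cl(\LC_n)$. If not, some
point has two immediate successors, and these are not maximal. So
$\sD_2\in\Cl$, and parts \ref{g1} and~\ref{g6} of Lemma~\ref{lem:grow} give
$\Cl=\Cl(\KC_n)$.

Assume next that $\sF_2\in\Cl$ and $n=2$. By part~\ref{g2}, $\Cl$ is $\Cl(\FK)$
or $\Cl(\BD_2)$.

Assume finally that $\sF_2\in\Cl$ and $n\geq3$. By parts \ref{g3}, \ref{g4}
and~\ref{g2}, $\Cl$ contains all $\sF_m$, and then all $\sK_{m,m}$
by~\ref{g3}. If $\sD_2\in\Cl$, then $\Cl=\Cl(\BD_n)$ by \ref{g1} and~\ref{g6}.
If $\sD_2\notin\Cl$, then $n=3$ by~\ref{g5}, and no frame in $\Cl$ has two
points of depth $2$. Since every frame of $\CT$ is an image of some
$\sK_{m,m}$, we get $\Cl=\Cl(\CT)$.

It remains to see that $L$ is the logic of $\Cl$. For finite $n$ this follows
from \ref{J2} and~\ref{J1}. For $n=\omega$, the logic of $\Cl$ is $\IPL$, $\KC$
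or $\LC$. It contains $L$, and it is contained in $L$ by~\ref{J2}. This
proves~(i).

If $\IW+L=\Wit(L)$, then $\IW+L=\Fin(L)$ by Proposition~\ref{prop:sound}, so $L$
is tame. Since $\KC_n=\LC_n$ for $n\leq2$, it remains to exclude $L=\KC_n$ with
$n\geq3$. Consider the formula
\[
(\Diam\top\to\Diam\neg p)\lor(\Diam\top\to\Diam\neg\neg p).
\]
If $v$ witnesses $\Diam\top$ at $w$, the value of this formula at $w$ is at
least $e(v,\neg p\lor\neg\neg p)$. So the formula is in $\Wit(\KC_n)$. But it
fails at $w$ in the $\sD_2$-model with worlds $w,v_1,v_2$, where
$R(w,v_i)=\up a_i$, all other values of $R$ are empty, $e(v_1,p)=\emptyset$ and
$e(v_2,p)=\sD_2$. Hence it is not in $\IW+\KC_n$.
\end{proof}

Since $\IW=\Fin(\IPL)=\Wit(\IPL)$, this classification does not depend on our
choice of axiom. For a logic $L$ that is not tame, the finite models over
$L$-algebras obey modal laws that do not follow from $L$ together with all the
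laws of finite Heyting-valued models.

\section{Conclusions and Future Work}

The agreement between witnessed and finite models, proved for G\"odel logic
in~\cite{FFGR}, also holds over the class of all Heyting algebras, and one axiom
accounts for it. The logic $\GW$ is the linear extension of the resulting logic
$\IW$. Dropping linearity raises the complexity from PSPACE to EXPSPACE, and
only the logics of Theorem~\ref{thm:class} can take the place of linearity
without calling for further modal axioms.

We have not axiomatized $\Fin(L)$ for any logic $L$ that is not tame, and we
have not determined the complexity of $\IW+(Cr)$. Our completeness proof
proceeds by induction on modal depth, so it does not apply to transitive
accessibility relations. Finding axioms for the finite transitive
Heyting-valued models is a natural next problem.

\end{document}
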